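# Average-Case Limits of Greedy Matching on Arbitrary Networks: Which Weight Distributions Beat One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy matching is a simple way to pair users for device-to-device (D2D) resource sharing, but it guarantees only half of the optimum. Gao, Courcoubetis and Duan showed that it does much better on average when a line, a grid or an Erdős–Rényi graph has independent, identically distributed edge weights. We ask how much of this advantage over $1/2$ survives on the worst network of maximum degree $\Delta$, with ties broken by a random edge order. For every nonnegative weight distribution with finite positive mean, we determine the advantage up to a logarithmic factor in terms of the expected maxima $m_k$ of $k$ weights. In particular, it stays bounded away from zero on all networks if and only if $\inf_k m_{2k}/m_k>1$. Its exact order is $\ln^2\Delta/\Delta$ for a fixed nonconstant distribution on a finite set, $\Delta^{-1/2}$ for uniform weights on $[0,1]$, and $\ln\ln\Delta/\ln\Delta$ for exponential weights. If worst-case user identifiers break ties instead, the first of these falls to $e^{-\Theta(\Delta)}$. With random tie-breaking, the least advantage over all distributions is $(\ln\Delta+O(1))/(2\Delta)$, which improves the guarantee of Miller and Pritikin by a factor of order $\ln\Delta$.

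## 1 Introduction

Nearby mobile users can share data plans, computation and cached content over D2D links. Each link offers some benefit to the two users it joins, so choosing whom to pair is a maximum weight matching problem. The greedy algorithm solves it approximately without a central controller and always collects at least half of the optimum [2], [3].

Gao, Courcoubetis and Duan [1] observed that this guarantee is pessimistic. They drew the edge weights independently from a common distribution (IID) and compared the expected greedy weight with the expected optimum. They obtained a ratio of at least $1-e^{-2}\approx86.5\%$ on long lines with equally likely weight values. For particular finite weight sets, they also reported ratios above $74\%$ on grids and Erdős–Rényi graphs.

An operator may know the distribution of sharing benefits without controlling the topology. We therefore ask how far such results extend to arbitrary networks. Our subject is the *advantage*: the amount by which the average performance ratio exceeds $1/2$ on the worst network of maximum degree $\Delta$. Weights are nonnegative and IID with finite positive mean. Ties are broken by a random edge order unless stated otherwise. The contributions are the following.

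- *A characterization for every weight distribution (main result).* We define an explicit index $\psi$ from $\Delta$ and the expected maxima $m_k$. The advantage lies between $c\psi$ and $3\psi\ln(e/\psi)$ for an absolute constant $c>0$, and each bound is attained up to a constant factor. Consequently, greedy matching beats $1/2$ uniformly over all networks exactly when $\inf_k m_{2k}/m_k>1$. Pareto weights satisfy this condition, while weights with all moments finite do not.

- *Tight limits for finite weight sets.* For a fixed nonconstant distribution on a finite set, as in [1], the advantage is $\Theta(\ln^2\Delta/\Delta)$. Under the tie-breaking rule of [1] with worst-case identifiers, it is only $e^{-\Theta(\Delta)}$.

- *Tight limits for continuous weights.* The advantage is $\Theta(\Delta^{-1/2})$ for uniform weights on $[0,1]$ and $\Theta(\ln\ln\Delta/\ln\Delta)$ for exponential weights. The uniform case uses a new layered network.

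- *A sharp distribution-free guarantee.* The least advantage over all distributions is $(\ln\Delta+O(1))/(2\Delta)$. On planar networks the ratio is always at least $0.569$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats general distributions, Sections 5 and 6 treat finite and continuous ones, and Section 7 gives the distribution-free bounds. Section 8 concludes. Proofs are in the appendices.

## 2 Related Work

Two lines of research are closest to ours: greedy matching with random weights, and greedy matching in random order.

With random weights, the analyses we know of fix the topology. Besides the graph classes in [1], Gamarnik and Goldberg [7] computed the expected greedy weight on regular graphs of large girth. We are not aware of an earlier description of how the worst network depends on the weight distribution.

With constant weights, our algorithm is the randomized greedy algorithm of Dyer and Frieze [4]. Its ratio is $1/2+\Theta(\ln\Delta/\Delta)$ on a clique with one leaf at each vertex (see [4], [9]). The best guarantees we know for it are those of Miller and Pritikin [5]. They are $(\sqrt{26}-4)/2\approx0.5495$ for planar graphs, and
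$$\tfrac12\Big(\sqrt{(\Delta-1)^2+1}-\Delta+2\Big)=\tfrac12+\tfrac{1+o(1)}{4\Delta}$$
for maximum degree $\Delta$ (see also [6]). Section 7 closes this logarithmic gap. Other algorithms beat $1/2$ by a constant on all unweighted graphs, by randomizing over vertices [10] or by rejecting early edges [8], [9].

Several of our tools are borrowed. Lemma 1 collects standard deletion properties (cf. [4], [11]), and decomposition by weight thresholds is used in [1]. Analyzing a dual solution through a run with one vertex deleted is in the spirit of [12]. Proposition 2(c) is a form of the "hastiness" principle used in [8], and [9] uses similar conditioning on arrival times. The Jensen step in Appendix E resembles the occupancy method [13]. Appendix H adapts Shearer's induction for independent sets [14].

## 3 System Model and Problem Formulation

### 3.1 System Model

A network is a finite simple graph $G=(U,E)$ with at least one edge. Vertices are users, and we write $u\sim v$ for neighbors. The weights $w_e\ge0$ are IID with a distribution $F$ of finite positive mean. Let $\mathrm{OPT}$ be the maximum weight of a matching, and let $m_k$ be the expected maximum of $k$ independent weights.

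### 3.2 Preliminaries of Greedy Algorithm

**Algorithm 1.** Scan the edges from heaviest to lightest, and accept an edge if both its ends are unmatched.

Let $\mathrm{ALG}$ be the accepted weight. The distributed proposal procedure of [1], [3] returns the same matching when users rank their edges in scanning order.

**Assumption 1.** Ties are broken by an independent, uniformly random order of the edges.

The assumption has no effect when $F$ is continuous. It holds everywhere except in Proposition 7, which treats the identifier rule of [1].

We generate the weights and the order together. Give the edges independent exponential *clocks* $T_e$ of rate 1, and set $w_e=w(T_e)$, where
$$w(s)=\inf\{x\ge0:F(x)\ge e^{-s}\},\qquad w(\infty)=0.$$
The function $w$ is nonincreasing, and Algorithm 1 scans the edges by increasing clock. If $\xi_k$ is exponential with rate $k$, then $m_k=\mathbb E\,w(\xi_k)$.

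Let $\tau_v$ be the time at which $v$ is matched, or $\infty$ if it never is. Put $y_v=w(\tau_v)$, so that $2\,\mathrm{ALG}=\sum_vy_v$. Superscripts indicate deleted vertices. For example, $\tau_u^v$ is the matching time of $u$ in $G-v$ with the same clocks.

**Lemma 1.** *Almost surely, the following hold.*

*(i) After any initial part of the scan, the sets of unmatched vertices in $G$ and in $G-v$ differ in exactly one vertex. In particular, deleting $v$ does not increase the number of accepted edges.*

*(ii) $\tau_v=\min\{T_{uv}:u\sim v,\ T_{uv}<\tau_u^v\}$, and the minimizer is the partner of $v$.*

*(iii) An edge $uv$ is accepted if and only if $T_{zx}\ge\min\{T_{uv},\tau_x^{uv}\}$ for all edges $zx$ with $z\in\{u,v\}$ and $x\notin\{u,v\}$. In that case $\tau_x=\tau_x^{uv}$ for all $x\notin\{u,v\}$.*

See Appendix A for the proof. Define $N_v(s)=|\{u\sim v:\tau_u^v>s\}|$ and $\Lambda_v(s)=\int_0^sN_v$. By (ii), conditionally on the clocks of $G-v$,
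$$\Pr(\tau_v>s)=e^{-\Lambda_v(s)},\qquad \Pr(\tau_v\in ds,\ \text{partner }u)=\mathbf 1\{s<\tau_u^v\}\,e^{-\Lambda_v(s)}ds. \tag{1}$$

### 3.3 Problem Statement

As in [1], the average performance ratio is $PR(G)=\mathbb E\,\mathrm{ALG}/\mathbb E\,\mathrm{OPT}$. For $\Delta\in\{1,2,\dots,\infty\}$, we study
$$\rho(F,\Delta)=\inf\{PR(G):G\text{ has maximum degree at most }\Delta\}.$$
It is convenient to work with the slack $\Gamma=2\,\mathbb E\,\mathrm{ALG}-\mathbb E\,\mathrm{OPT}$, which satisfies
$$PR(G)-\frac12=\frac{\Gamma}{2\,\mathbb E\,\mathrm{OPT}}. \tag{2}$$

## 4 Average-Case Analysis for General Weight Distributions

### 4.1 Average Performance Analysis of Optimal Matching

We use two upper bounds on the optimum. For the first, let $G_x$ consist of the edges heavier than $x$. Let $\nu(G_x)$ be its matching number, and let $M_x$ be the set of its edges that Algorithm 1 accepts. Then $M_x$ is the greedy matching of $G_x$, and
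$$\mathrm{ALG}=\int_0^\infty|M_x|\,dx,\qquad \mathrm{OPT}\le\int_0^\infty\nu(G_x)\,dx,\qquad \Gamma\ge\int_0^\infty\Gamma_x\,dx, \tag{3}$$
where $\Gamma_x=\mathbb E[2|M_x|-\nu(G_x)]\ge0$.

This bound lets the optimum use a different matching at every threshold. The second bound treats all thresholds together. Call $u\sim v$ a *poor neighbor* of $v$ if $y_u<y_v/2$. Let $b_v$ be the largest weight of an edge from $v$ to a poor neighbor, or $0$ if there is none.

**Proposition 1.** *Under any tie-breaking order, $b_v\le y_v$ for all $v$, and*
$$\mathrm{OPT}\le2\,\mathrm{ALG}-\frac13\sum_v(y_v-b_v).$$
*Hence $L:=\mathbb E\sum_v(y_v-b_v)$ satisfies $L\le3\Gamma$.*

The proof is in Appendix A. So the ratio can be near $1/2$ only if a typical matched user has an almost equally good edge to a poor neighbor.

### 4.2 Average Performance Analysis of Algorithm 1

Random weights make this condition hard to meet. A user with few poor neighbors is unlikely to have a good edge to one of them. A user with many is likely to be matched to a neighbor who would otherwise have been poor, and that neighbor then contributes to $L$.

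To quantify both effects, put $g(s,k)=\mathbb E\,w(s+\xi_k)$ and $g(s,0)=0$. Define
$$\kappa_v(s)=|\{u\sim v:w(\tau_u^v)<w(s)/2\}|,\qquad \kappa_v=\kappa_v(\tau_v).$$

**Proposition 2.** *Let $G$ have maximum degree at most $\Delta<\infty$. Each matched vertex $v$ has at most $\kappa_v+1$ poor neighbors. With sums over matched vertices,*

*(a) $L\ge\mathbb E\sum_v[y_v-g(\tau_v,\kappa_v+1)]$;*

*(b) $2L\ge\mathbb E\sum_v\kappa_v\tau_vy_v$ and $2\Delta L\ge\mathbb E\sum_v\kappa_vy_v$;*

*(c) $2\Gamma\ge\mathbb E\sum_v\min\{\tau_v,1\}\,y_v$.*

Appendix B contains the proof. The same tradeoff appears when more leaves are added to the example of Dyer and Frieze.

**Proposition 3.** *For integers $1\le k\le D$, attach $k$ leaves to each vertex of a clique on $D-k+1$ vertices. This network has maximum degree $D$ and satisfies*
$$PR(G)\le\frac{m_D}{2m_k}\left(1+\frac{1+k\ln(D/k)}{D-k+1}\right).$$

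This is proved in Appendix C.

### 4.3 Average Performance Ratio of Algorithm 1

The two effects are combined in the index
$$\psi(F,\Delta)=\inf_{1\le k\le D\le\Delta}\left(1-\frac{m_k}{m_D}+\frac kD\right)\in[0,1],$$
where $k$ and $D$ are integers. Our main result is that this index governs the worst network.

**Proposition 4.** *Under Assumption 1, for every nonnegative $F$ with finite positive mean and every $\Delta\in\{1,2,\dots,\infty\}$, the index $\psi=\psi(F,\Delta)$ satisfies*
$$\frac{\psi}{22000}\ \le\ \rho(F,\Delta)-\frac12\ \le\ 3\psi\ln\frac e\psi .$$
*The right side is read as $0$ when $\psi=0$.*

**Proposition 5.** *Under the same assumptions, $\rho(F,\infty)>1/2$ if and only if $\inf_{k\ge1}m_{2k}/m_k>1$.*

Both are proved in Appendix D. The condition in Proposition 5 forces $m_k$ to grow at least like a positive power of $k$. Since $m_k\le(k\,\mathbb E\,w_e^q)^{1/q}$ for all $q\ge1$, it fails whenever all moments are finite. For bounded, exponential or lognormal weights, therefore, no constant above $1/2$ holds on all networks.

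The next two sections show that neither side of Proposition 4 can be improved by more than a constant factor as a function of $\psi$.

## 5 Average-Case Analysis for Finite Weight Sets

We now take the weight model of [1].

**Proposition 6.** *Fix a distribution $F$ whose support is finite and has at least two points. Under Assumption 1, as $\Delta\to\infty$,*
$$\rho(F,\Delta)=\frac12+\Theta\!\left(\frac{\ln^2\Delta}{\Delta}\right),$$
*with constants depending on $F$.*

See Appendix E for the proof. Here $\psi=O(\ln\Delta/\Delta)$, so the upper bound of Proposition 4 is attained. One logarithm counts the poor neighbors a user needs in order to have a top-weight edge to one of them. The other arises because the mean matching time is at least of order $\ln\Delta/\Delta$.

In [1], users have distinct identifiers and resolve ties in favor of the highest one. This amounts to scanning equal-weight edges by decreasing larger identifier, and then by decreasing smaller identifier. Let $\rho_{\rm ID}(F,\Delta)$ be the infimum of the resulting ratio over networks of maximum degree at most $\Delta$ and over identifiers fixed before the weights are drawn.

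**Proposition 7.** *For $F$ as in Proposition 6, $\rho_{\rm ID}(F,\Delta)=\frac12+e^{-\Theta(\Delta)}$ as $\Delta\to\infty$, with constants depending on $F$.*

The proof is in Appendix F. Random priorities on links thus raise the guaranteed advantage from exponentially small to polynomially small in $\Delta$.

## 6 Average-Case Analysis for Continuous Weight Distributions

Continuous weights have no ties, so the following results apply under either rule.

**Proposition 8.**

*(i) If $F$ is uniform on $[0,1]$, then $\rho(F,\Delta)=\frac12+\Theta(\Delta^{-1/2})$ as $\Delta\to\infty$.*

*(ii) If $F$ is exponential, then $\rho(F,\Delta)=\frac12+\Theta(\ln\ln\Delta/\ln\Delta)$ as $\Delta\to\infty$.*

*(iii) If $F_\alpha(x)=1-x^{-\alpha}$ for $x\ge1$, then $\rho(F_\alpha,\infty)>\frac12$ for every $\alpha>1$. As $\alpha\to\infty$, $\rho(F_\alpha,\infty)=\frac12+\Theta(\ln\alpha/\alpha)$.*

Appendix G proves all three parts. In (i) we have $\psi=\Theta(\Delta^{-1/2})$, so the lower bound of Proposition 4 is attained.

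For uniform weights, Proposition 3 bounds the advantage only by $O(\sqrt{\ln\Delta/\Delta})$, because the last users of a clique often take leaves. We remove the logarithm with a sequence of smaller and slower layers of users. Each layer absorbs most of the users left over from the earlier layers.

## 7 Extension to Distribution-Free Guarantees

When the distribution is unknown as well, the advantage can be found with its leading constant.

**Proposition 9.** *Under Assumption 1, for every finite $\Delta\ge1$,*
$$\frac{\ln\Delta-3}{2\Delta}\ \le\ \inf_F\rho(F,\Delta)-\frac12\ \le\ \frac{\ln\Delta+1}{2\Delta}.$$
*Moreover, $PR(G)\ge0.569$ for every planar $G$ and every $F$.*

The upper bound comes from the example of Dyer and Frieze. The lower bounds are proved in Appendix H. Already for constant weights, they improve the guarantees of [5] for large $\Delta$ and for planar graphs.

## 8 Conclusions

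On arbitrary networks, the average-case advantage of greedy matching with IID weights and random tie-breaking is governed by the growth of the expected maximum weight. Guarantees as strong as those of [1] need a restricted topology unless that growth persists at every scale.

We found the exact order of the advantage for several standard distributions. For a general distribution, our bounds leave a gap of order $\ln(e/\psi)$, and closing it requires a finer index than $\psi$. We have not optimized the constant in Proposition 4.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Lemma 1.** The two unmatched sets initially differ only in $v$. Suppose they differ only in $x$. The runs treat the next edge alike unless it joins $x$ to a vertex $x'$ that is unmatched in both. In that case exactly one run accepts it, and the sets then differ only in $x'$. Counting unmatched vertices shows that the run on $G$ accepts either as many edges as the run on $G-v$ or one more. This proves (i).

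The runs on $G$ and $G-v$ agree until an edge at $v$ is accepted, which gives (ii).

Likewise, the runs on $G$ and $G-u-v$ agree until an edge at $u$ or $v$ is accepted. That edge is the earliest among $uv$ and the edges $zx$ with $T_{zx}<\tau_x^{uv}$. If it is $uv$, all other edges at $u$ and $v$ are rejected and the agreement continues. This proves (iii). ∎

**Proposition 1.** Every edge is either accepted or blocked by an edge at least as heavy. Thus $w_{uv}\le\max\{y_u,y_v\}$, and so $b_v\le y_v$.

Put $z_v=(2y_v+b_v)/3$, and consider an edge $uv$ with $y_u\le y_v$. If $y_u<y_v/2$, then $z_v\ge b_v\ge w_{uv}$. Otherwise $z_u+z_v\ge\frac23(y_u+y_v)\ge y_v\ge w_{uv}$. Summing over an optimal matching gives $\mathrm{OPT}\le\sum_vz_v$, which is the claim. ∎

## Appendix B: Proof of Proposition 2

The poor neighbors of a matched vertex $v$ are its neighbors that remain unmatched after all edges of weight at least $y_v/2$ have been scanned. The same count in $G-v$ is $\kappa_v$. By Lemma 1(i), the number $j_v$ of poor neighbors is at most $\kappa_v+1$.

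**(a)** Fix $u\sim v$. Condition on the clocks of $G-u-v$, on $T_{uv}=s$, and on $uv$ being accepted. By Lemma 1(iii), this determines the poor neighbors of $v$. Each of them, say $x$, has $\tau_x^{uv}>s$.

Acceptance imposes a separate lower bound on each remaining clock, and for $T_{vx}$ that bound is $s$. So the clocks of the edges from $v$ to its poor neighbors are independent copies of $s+\xi_1$. The conditional mean of $b_v$ is therefore $g(s,j_v)$.

Averaging gives $\mathbb E\,b_v=\mathbb E[g(\tau_v,j_v);\tau_v<\infty]$. Since $g(s,k)$ is nondecreasing in $k$, (a) follows.

**(b)** Suppose $v$ is matched at time $s$ to a vertex $u$ with $w(\tau_u^v)<w(s)/2$. We claim that $b_u\le w(s)/2$. Let $x$ be a poor neighbor of $u$. Then $x\ne v$ and $\tau_x=\tau_x^{uv}$, and there are two cases.

- If $T_{ux}>\tau_x$, then $w_{ux}\le y_x<w(s)/2$.
- If $T_{ux}<\tau_x^{uv}$, then Lemma 1(ii), applied to $u$ in $G-v$, gives $\tau_u^v\le T_{ux}$. Hence $w_{ux}\le w(\tau_u^v)<w(s)/2$.

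This proves the claim, so $y_u-b_u\ge w(s)/2$. Each vertex has at most one partner, and every $u$ counted by $\kappa_v(s)$ has $\tau_u^v>s$. Therefore (1) yields
$$2L\ge\sum_{v\in U}\mathbb E\int_0^\infty\kappa_v(s)w(s)e^{-\Lambda_v(s)}ds=\sum_{v\in U}\mathbb E\int_0^{\tau_v}\kappa_v(s)w(s)\,ds .$$
The first inequality in (b) follows because $\kappa_v(s)w(s)$ is nonincreasing. For the second, note that the conditional density of $\tau_v$ is $N_v(s)e^{-\Lambda_v(s)}\le\Delta e^{-\Lambda_v(s)}$.

**(c)** Fix $x$, condition on $G_x$, and choose a maximum matching $M^*$ of $G_x$. The clocks in $G_x$ are independent exponentials conditioned to lie in an interval $(0,t)$, where $t\le\infty$. Their density is at least their survival function.

For $e\in M^*$, let $\sigma_e$ be the first time an end of $e$ is matched. Let $\sigma_e'$ be that time in $G_x$ with the edge $e$ removed. Then $\sigma'_e$ is independent of $T_e$, and $\sigma_e=\min\{T_e,\sigma_e'\}$. Integrating the density and the survival function up to $\sigma_e'$ gives
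$$\Pr(e\in M_x)=\Pr(T_e<\sigma_e')\ge\mathbb E\,\sigma_e .$$

Mark one end of each $e\in M^*$ that is matched at time $\sigma_e$. Exactly $Z=2|M_x|-|M^*|$ vertices covered by $M_x$ are unmarked, and $Z\ge|M_x\cap M^*|$. Removing the conditioning, we obtain
$$\mathbb E\sum_{v:\,y_v>x}\min\{\tau_v,1\}\le\mathbb E\sum_{e\in M^*}\sigma_e+\mathbb EZ\le2\,\mathbb EZ=2\Gamma_x .$$
Integrating over $x$ and using (3) proves (c). ∎

## Appendix C: Proof of Proposition 3

Let $P_j$ be the expected number of accepted leaf edges when the clique has $j$ vertices. Put $a_j=k/(k+j-1)$ and $S_j=a_1+\dots+a_j$. We show by induction that $P_j\le S_j$. This is clear for $j\le1$.

For $j\ge2$, the first edge is a leaf edge with probability $\pi=2k/(2k+j-1)=2a_j/(1+a_j)$. Since $a_{j-1}\ge a_j$,
$$P_j=\pi(1+P_{j-1})+(1-\pi)P_{j-2}\le S_j+\pi(1-a_j)-2(1-\pi)a_j=S_j .$$
For $n=D-k+1$, this gives $P_n\le1+k\ln(D/k)$.

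Now fix a clique vertex $v$ and condition on the clocks of $G-v$. The conditional mean of $y_v$ is at most $m_D$. Given also $\tau_v=s$, the partner of $v$ is a leaf with probability $k/N_v(s)$, by (1). This probability is nondecreasing in $s$, whereas $w(s)$ is nonincreasing. Chebyshev's association inequality therefore gives
$$\mathbb E[y_v;\ v\text{ takes a leaf}]\le m_D\Pr(v\text{ takes a leaf}).$$
Hence $2\,\mathbb E\,\mathrm{ALG}\le m_D(n+P_n)$. Matching each clique vertex to its best leaf shows that $\mathbb E\,\mathrm{OPT}\ge nm_k$. ∎

## Appendix D: Proofs of Propositions 4 and 5

**Lower bound in Proposition 4.** Since $\psi$ is nonincreasing in $\Delta$, we may take $\Delta$ to be the maximum degree of $G$.

*Step 1: Reduction to an integral.* Define
$$h(s)=\inf_{k\ge1}\,[\,w(s)-g(s,k)+ks\,w(s)\,]\ge0 .$$
Let $A(s)$ be the sum over $v$ of the densities of $\tau_v$, so that $2\,\mathbb E\,\mathrm{ALG}=\int_0^\infty Aw$. In Proposition 2, add (a), the first inequality of (b), and (c). All summands are nonnegative, so we may keep only the vertices with $\tau_v\le1$. Since $L\le3\Gamma$,
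$$11\,\Gamma\ge\int_0^1A(s)h(s)\,ds. \tag{4}$$

*Step 2: An inequality on initial intervals.* Fix $r\in[1/\Delta,1]$, and let $\bar h$ and $\bar w$ be the averages of $h$ and $w$ on $(0,r)$. We prove that
$$\bar h\ge\psi\bar w/80. \tag{5}$$

Put $D=\lfloor1/r\rfloor\le\Delta$, so that $1/2<Dr\le1$. A uniform variable on $(0,r)$ is stochastically smaller than $\xi_D$, so $m_D\le\bar w$. In the other direction, $m_D\ge Dre^{-Dr}\bar w\ge\bar w/4$. Put $\delta=\bar w-w(r)\ge0$, and note that $w(r)\ge m_D-\delta$.

If $ks\ge1$, the bracket defining $h$ is at least $w(s)$. If $ks<1$, then $\Pr(\xi_k\ge s)\ge1/e$. Thus $h(s)\ge(w(s)-w(2s))/e$ for all $s$. The average of $w(2s)$ on $(0,r)$ is at most $(\bar w+w(r))/2$. Hence
$$\bar h\ge\delta/(2e)\ge\delta/6. \tag{6}$$

Next let $s\in[r/2,r]$, so that $s\ge1/(4D)$. Since $g(s,k)\le\min\{w(s),m_k\}$,
$$4h(s)\ge\inf_{k\ge1}\Big[(w(r)-m_k)^++\frac kD\,w(r)\Big].$$
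For $k\le D$, this bracket is at least $(1+k/D)(m_D-\delta)-m_k\ge\psi m_D-2\delta$. For $k>D$, it is at least $w(r)\ge m_D-\delta\ge\psi m_D-2\delta$. Together with (6), this gives
$$8\bar h\ge\psi m_D-2\delta\ge\psi\bar w/4-12\bar h,$$
which is (5).

*Step 3: Combining the intervals.* Let $q_e(s)$ be the probability that both ends of $e$ are unmatched at time $s$ when the edge $e$ is removed. Then $A(s)=2e^{-s}\sum_eq_e(s)$. It follows that $e^sA(s)$ is nonincreasing and that $2|E|e^{-2\Delta s}\le A(s)\le2|E|$.

The function $\tilde A(s)=\min\{A(s),A(1/\Delta)\}$ therefore lies between $e^{-2}A(s)$ and $A(s)$. It is nonincreasing, and it is constant on $(0,1/\Delta]$. So on $(0,1)$ it is a nonnegative mixture of indicators of intervals $(0,r)$ with $r\in[1/\Delta,1]$. By (4) and (5),
$$11\,\Gamma\ge\frac\psi{80}\int_0^1\tilde Aw\ge\frac{\psi e^{-2}}{80}\int_0^1Aw\ge\frac{\psi e^{-2}(1-e^{-1})}{80}\int_0^\infty Aw .$$
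The last step uses that $e^sA(s)w(s)$ is nonincreasing. Finally, $e^{-2}(1-e^{-1})>1/12$ and $\int_0^\infty Aw\ge\mathbb E\,\mathrm{OPT}$. By (2), $PR(G)-1/2\ge\psi/21120$.

**Upper bound in Proposition 4.** The bound is trivial if $\psi\ge1/2$. Otherwise choose $k\le D\le\Delta$ with $\eta:=1-m_k/m_D+k/D\le1/2$. Then $m_D/m_k\le1+2\eta\le2$, and
$$\frac{1+k\ln(D/k)}{D-k+1}\le\frac{2k}D\ln\frac{eD}k\le2\eta\ln\frac e\eta .$$
Proposition 3 gives $PR(G)\le\frac12+\eta+2\eta\ln(e/\eta)\le\frac12+3\eta\ln(e/\eta)$. Now let $\eta$ approach $\psi$. ∎

**Proposition 5.** By Proposition 4, it suffices to decide when $\psi(F,\infty)>0$. Let $\theta=\inf_km_{2k}/m_k$. The cases $D\ge2k$ and $D<2k$ give $\psi\ge\min\{1-1/\theta,\,1/2\}$, which is positive if $\theta>1$.

Conversely, $m_k=\int_0^\infty(1-F(x)^k)\,dx$ is concave in $k$. So $m_{Rk}-m_k\le(R-1)(m_{2k}-m_k)$ for every integer $R\ge2$. Taking $D=Rk$ gives $\psi\le(R-1)(\theta-1)+1/R$. If $\theta=1$, then $\psi=0$. ∎

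## Appendix E: Proof of Proposition 6

Let $\omega_1>\omega_2$ be the two largest values of $F$. Write the probability of $\omega_1$ as $p=1-e^{-t}$, where $0<t<\infty$.

For the upper bound, take $D=\Delta$ and $k=\lceil(\ln\Delta)/t\rceil$. Then $m_k\ge(1-1/\Delta)\omega_1$ and $m_D\le\omega_1$, so Proposition 3 gives the claim. The same choice shows that $\psi=O(\ln\Delta/\Delta)$.

For the lower bound, let $\sum'$ denote a sum over the vertices with $\tau_v<t$, and put $S=\mathbb E\sum'1$. Since $e^sA(s)$ is nonincreasing,
$$\mathbb E\,\mathrm{OPT}\le\omega_1\int_0^\infty A\le\omega_1S/p .$$
By (3), $\Gamma$ is at least $\omega_1-\omega_2$ times the slack for the weights $w(s)=\mathbf 1\{s<t\}$. From now on we use these weights. By (2) and Proposition 1, it suffices to show that $\varepsilon:=L/S=\Omega(\ln^2\Delta/\Delta)$ uniformly in $G$. We may assume $\varepsilon\le\ln^2\Delta/\Delta$.

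For $s<t$, the number $\kappa_v(s)=|\{u\sim v:\tau_u^v\ge t\}|$ does not depend on $s$, and we denote it by $\kappa_v$. Proposition 2(a) and (b) give
$$\mathbb E{\sum}'e^{-t\kappa_v}\le e^tL,\qquad \mathbb E{\sum}'\kappa_v\tau_v\le2L,\qquad \mathbb E{\sum}'\kappa_v\le2\Delta L. \tag{7}$$

*Step 1: Matching times are not too small.* For $s<t$, put $X(s)=S^{-1}\mathbb E\sum'\min\{\tau_v,s\}$. Applying Lemma 1(i) at times $r<t$ and $t$ gives
$$N_v(r)\le\kappa_v+2+|\{u\sim v:r<\tau_u<t\}| .$$
Integrate over $r\in(0,s)$ and sum over $v$. Each $u$ is counted at most $\Delta$ times, so (7) yields
$$S^{-1}\mathbb E{\sum}'\Lambda_v(s)\le(2+2\Delta\varepsilon)s+\Delta X(s). \tag{8}$$

Condition on the clocks of $G-v$, and write $a=e^{-\Lambda_v(s)}$ and $c=e^{-\Lambda_v(t)}$. Then $c\le a$ and $c\le e^{-t\kappa_v}$, so
$$(1-c)a=(a-c)+c(1-a)\le(a-c)+e^{-t\kappa_v}(1-c).$$
Here $1-c$ and $a-c$ are the conditional probabilities of $\tau_v<t$ and of $s<\tau_v<t$. Averaging, summing over $v$ and using (7), we get
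$$S^{-1}\mathbb E{\sum}'e^{-\Lambda_v(s)}\le X'(s)+e^t\varepsilon .$$
Jensen's inequality and (8) now give
$$X'(s)+e^t\varepsilon\ge\exp\big(-\Delta X(s)-(2+2\Delta\varepsilon)s\big).$$

Put $C=2+(2+e^t)\Delta\varepsilon=O(\ln^2\Delta)$ and $\varphi(s)=\Delta X(s)+Cs$. Then $\varphi'\ge\Delta e^{-\varphi}$ and $\varphi(0)=0$, so $\varphi(s)\ge\ln(1+\Delta s)$. At $s_0=\Delta^{-3/4}$ this gives
$$X(s_0)\ge\Big(\frac14-o(1)\Big)\frac{\ln\Delta}\Delta .$$

*Step 2: Vertices with small $\kappa_v$ contribute little.* Let $\kappa^*=(\ln\Delta)/(2t)$. By (7), $\mathbb E\sum'\mathbf 1\{\kappa_v<\kappa^*\}\le e^t\sqrt\Delta\,L$. These vertices contribute at most $s_0e^t\sqrt\Delta\,\varepsilon=o(1/\Delta)$ to $X(s_0)$. The middle inequality of (7) then gives
$$2\varepsilon\ge\kappa^*\big(X(s_0)-o(1/\Delta)\big)\ge\Big(\frac1{8t}-o(1)\Big)\frac{\ln^2\Delta}\Delta .\qquad∎$$

## Appendix F: Proof of Proposition 7

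We keep the notation $\omega_1,\omega_2,p$ of Appendix E.

**Lower bound.** With probability at least $p(1-p)^{2\Delta}$, a given edge has weight $\omega_1$ and all adjacent edges are lighter. It is then accepted, and both its ends satisfy $y_v-b_v\ge\omega_1-\omega_2$. Proposition 1 gives
$$\Gamma\ge\tfrac23(\omega_1-\omega_2)\,p(1-p)^{2\Delta}|E| .$$
Since $\mathrm{OPT}\le\omega_1|E|$, the bound follows from (2).

**Upper bound.** Put $\ell=\lfloor\Delta/5\rfloor$, $\beta=(1-p)^\ell$ and $n=\lceil\beta^{-1/2}\rceil$. Take core vertices $1,\dots,n$, and join $i$ and $j$ when $0<|i-j|\le2\ell$. Attach $\ell$ leaves to each core vertex, so that all degrees are at most $5\ell$. Let the identifiers decrease along the core, and give the lowest ones to the leaves.

On the edges of weight $\omega_1$, the algorithm lets the core vertices choose partners in order. While more than $\ell$ core vertices are unmatched, call a step *successful* if the first of them takes one of the next $\ell$.

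Suppose all steps so far were successful, and let $i$ be the first unmatched core vertex. Any matched core vertex after $i$ was taken at a step when $i$ was among the first $\ell$ unmatched core vertices. Each step removes the first of these, so there were fewer than $\ell$ such steps. Hence the next $\ell$ unmatched core vertices are all adjacent to $i$. The weights of their edges to $i$ have not been examined, so the step fails with probability $\beta$.

With probability at least $1-n\beta$, therefore, all but at most $\ell$ core vertices are matched to each other. The matching then has at most $(n+\ell)/2$ edges, and it never has more than $n$. Using only leaf edges gives $\mathbb E\,\mathrm{OPT}\ge\omega_1n(1-\beta)$. Thus
$$PR(G)\le\frac{1/2+\ell/(2n)+n\beta}{1-\beta}=\frac12+O(\ell\sqrt\beta)=\frac12+e^{-\Omega(\Delta)} .\qquad∎$$

## Appendix G: Proof of Proposition 8

**(i)** Here $m_k=k/(k+1)$, so
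$$1-\frac{m_k}{m_D}+\frac kD=\frac1{k+1}+\frac{k^2}{D(k+1)}\ge\frac1{2k}+\frac k{2D}\ge\Delta^{-1/2}.$$
Proposition 4 gives the lower bound. The upper bound takes three steps.

*Step 1: The layered network.* Fix a large integer $R$, and put $B=\lceil550\ln R\rceil$. We require
$$B\le R-1,\qquad eB\sum_{l\ge1}R^{-l}\ln(1+R^{4l})\le\tfrac12. \tag{9}$$
Both conditions hold for large $R$, since the second expression is $O(\ln^2R/R)$.

Let $J$ be the largest integer with $4R^{4J}\le\Delta$. For $0\le i\le J$, put $D_i=R^{4(J-i)}$ and $k_i=\sqrt{D_i}$. Layer $i$ has $2nR^{3(J-i)}$ vertices. Each of them has

- $k_i$ private leaves,
- $D_i$ neighbors in layer $i$, and
- $BD_j$ neighbors in each later layer $j>i$.

We join each pair of layers by a biregular bipartite graph. A vertex of layer $j$ then has $BD_iR^{i-j}$ neighbors in each earlier layer $i$. Simple graphs with these degrees exist for large $n$. A vertex of layer $j$ has at most $D_0$ neighbors in earlier layers and at most $3D_j$ other neighbors. So all degrees are at most $\Delta$.

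Every finite graph has finite covers of arbitrarily large girth, and these preserve the degrees and the proportions of the layers. We use the standard locality argument (cf. [7, Section 3]). The decision on an edge depends only on chains of adjacent edges with decreasing clocks. Such a chain of length $l$ starts at a given vertex with probability at most $(2\Delta)^l/l!$.

Thus the algorithm is well defined on the universal covering tree. As the girth grows, $\Pr(\tau_v>s)$ converges to its value on that tree. For a layer vertex this probability is at most $e^{-s}$ because of its leaves, so $\mathbb E\tau_v$ converges too.

*Step 2: Matching times on the tree.* For $v$ in layer $i$, put $q_i(s)=\Pr(\tau_v>s)$ and $Q_i(s)=\int_0^sq_i$. Let $x_{uv}(s)=\Pr(T_{uv}<\min\{s,\tau_u^v\})$. By Lemma 1(ii) and independence of the subtrees,
$$q_i(s)=\prod_{u\sim v}(1-x_{uv}(s)), \tag{10}$$
and each factor lies in $[e^{-s},1]$.

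If $u$ is in layer $j$, then $\Pr(\tau_u^v>s)$ is the corresponding product for $u$ with one factor omitted. It therefore lies between $q_j(s)$ and $e^sq_j(s)$. Integrating against the density of $T_{uv}$ gives
$$Q_j(s)/e\le x_{uv}(s)\le Q_j(s)\qquad(s\le1). \tag{11}$$
Keeping only the factors from layer $i$ in (10) gives $Q_i'\le\exp(-D_iQ_i/e)$. Hence $Q_i(s)\le(e/D_i)\ln(1+D_is)$ for $s\le1$.

Put $s_j=1/D_j$, and let $v$ be in layer $j$. By (9) and (11), the sum of $x_{uv}(s_j)$ over its neighbors in earlier layers is at most
$$\sum_{i<j}BD_iR^{i-j}\cdot\frac e{D_i}\ln\big(1+R^{4(j-i)}\big)\le\frac12 .$$
The remaining factors in (10) have product at least $e^{-3}$. Thus $q_j(s_j)\ge e^{-3}/2$, and so $Q_j(s_j)/e\ge1/(110D_j)$.

Now let $i\le j$. By (11), each of the layers $i+1,\dots,j$ contributes a factor at most $e^{-B/110}\le R^{-5}$ to $q_i(s_j)$. So $q_i(s_j)\le R^{-5(j-i)}$. For $s\ge s_J=1$, the leaves give $q_i(s)\le q_i(1)e^{1-s}$. For $v$ in layer $i$, it follows that
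$$\mathbb E\tau_v\le s_i+\sum_{j=i}^{J-1}s_{j+1}q_i(s_j)+q_i(1)\le\frac1{D_i}\Big(1+R^4\sum_{l\ge0}R^{-l}\Big)\le\frac{3R^4}{D_i}.$$

*Step 3: The ratio.* Let $N$ be the number of layer vertices in a cover of large girth. At most $NR^{-3i}$ of them are in layer $i$. By (1), a vertex $v$ of layer $i$ takes a leaf with probability $k_i\mathbb E\tau_v$. The weights are at most 1, and $k_i/D_i=1/k_i=R^{2i}/k_0$. Therefore, as the girth grows,
$$2\,\mathbb E\,\mathrm{ALG}\le N\big(1+6R^4/k_0+o(1)\big).$$
Matching each layer vertex to its best leaf gives
$$\mathbb E\,\mathrm{OPT}\ge N\Big(1-\sum_iR^{-3i}/k_i\Big)\ge N(1-2/k_0).$$
Since $k_0\ge\sqrt\Delta/(2R^2)$, we obtain $\rho(F,\Delta)\le\frac12+O(\Delta^{-1/2})$.

**(ii)** After scaling, $m_k$ is the harmonic number $H_k$. We use
$$\ln\frac{D}{2k}\le H_D-H_k\le\ln\frac Dk .$$
In the definition of $\psi$, either $k/D\ge(\ln\Delta)^{-1/2}$, or
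$$1-\frac{m_k}{m_D}\ge\frac{\frac12\ln\ln\Delta-\ln2}{1+\ln\Delta}.$$
So $\psi=\Omega(\ln\ln\Delta/\ln\Delta)$, and Proposition 4 gives the lower bound. Proposition 3 with $D=\Delta$ and $k=\lceil\Delta/\ln\Delta\rceil$ gives the upper bound.

**(iii)** A beta integral gives $m_k=\prod_{j=1}^k(1-1/(\alpha j))^{-1}$. Hence
$$1-\frac{H_D-H_k}\alpha\le\frac{m_k}{m_D}\le\exp\Big(-\frac{H_D-H_k}\alpha\Big).$$
In particular $m_{2k}/m_k\ge e^{1/(2\alpha)}$, so Proposition 5 applies. Separating the cases $k/D\ge\alpha^{-1/2}$ and $k/D<\alpha^{-1/2}$ as in (ii) gives $\psi=\Omega(\ln\alpha/\alpha)$. Proposition 3 with $k=1$ and $D=\lceil\alpha\rceil$ gives the matching upper bound. ∎

## Appendix H: Proof of Proposition 9

The upper bound is Proposition 3 with constant weights, $k=1$ and $D=\Delta$.

For the lower bounds, note that both graph classes are closed under taking subgraphs. Given $G_x$, its edges are scanned in uniformly random order. By (3), it therefore suffices to treat unit weights. By Lemma 1(i), deleting the vertices outside a maximum matching does not increase $\Gamma$. So assume that $G$ has a perfect matching $M^*$ with $n$ edges, which we call *pairs*, and $m$ other edges. Put $d=2m/n$.

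*Step 1: A bound in terms of $d$.* Define
$$f(d)=\int_0^1\frac{x^{1/3}}{\zeta(x)}\,dx,\qquad \zeta(x)=3x+d(1-x).$$
The function $f$ is convex and decreasing, and $f(0)=1$. For $d>0$, put $I=\int_0^1x^{1/3}\zeta^{-2}dx$. Integrating the derivative of $x^{4/3}/\zeta$ over $[0,1]$ gives $1=f+3dI$. The identity $(d-3)(1-x)=\zeta-3$ gives $(d-3)f'=3I-f$. Together these yield
$$(1+d)f(d)+d(d-3)f'(d)=1. \tag{12}$$

We prove $\Gamma\ge nf(d)$ by induction on $n$. The case $m=0$ is immediate. Otherwise put $\lambda=f(d)-df'(d)$ and $\mu=-2f'(d)\ge0$, so that $\Phi:=nf(d)=\lambda n-\mu m$. By induction and convexity, a graph with $n'<n$ pairs and $m'$ other edges has slack at least $\lambda n'-\mu m'$.

Let $d_i$ be the number of edges outside $M^*$ that meet pair $i$. We condition on the first edge scanned.

- If it is pair $i$, the conditional slack is 1 plus the slack of the remaining graph. This is at least $1+\Phi-\lambda+\mu d_i$.
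- If it joins pairs $i$ and $j$, Lemma 1(i) lets us delete all four of their vertices. At most four edges join the two pairs, so the conditional slack is at least $\Phi-2\lambda+\mu(d_i+d_j-4)$.

Sum over the $n+m$ choices, and use $\sum_id_i=nd$ and $\sum_id_i^2\ge nd^2$. This gives
$$(n+m)(\Gamma-\Phi)\ge n\big[1-(1+d)\lambda+\mu(d^2-d)\big].$$
The bracket vanishes by (12), which completes the induction.

*Step 2: Planar graphs.* A planar graph on $2n$ vertices has fewer than $6n$ edges, so $d<10$. The first ten terms of
$$f(10)=\frac1{10}\sum_{j\ge0}\frac{0.7^j}{j+4/3}$$
show that $f(10)>0.138$. By (2), $PR(G)>0.569$.

*Step 3: Bounded degree.* Put $\gamma=\Gamma/n\in[0,1]$. The expected number of matched vertices is $n(1+\gamma)$. Every edge at an unmatched vertex leads to a matched vertex, of which the unmatched one is a poor neighbor. Summing degrees and using Propositions 1 and 2(b), we get
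$$2|E|\le\mathbb E\sum_{v\text{ matched}}(\Delta+\kappa_v+1)\le(\Delta+1)n(1+\gamma)+6\Delta\Gamma .$$
Hence $d=2|E|/n-2\le\Delta+7\Delta\gamma$.

For $z>3$, the inequality $x^{1/3}\ge1-(1-x)$ gives
$$f(z)\ge\frac{\ln(z/3)}{z-3}-\frac1z\ge\frac{\ln z-2.1}z .$$
Put $a=\ln\Delta-3$, and suppose that $\Delta\gamma<a$. Then $a>0$, and
$$\gamma\ge f(\Delta+7a)\ge\frac{a+0.9}{\Delta+7a}\ge\frac a\Delta .$$
The last inequality holds because $0.9\Delta=0.9e^{a+3}\ge7a^2$. This contradicts the supposition, so $\gamma\ge(\ln\Delta-3)/\Delta$. The claim follows from (2). ∎
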